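# Algorithmic Gaussianization in Subcubic Time: Converting Data into Gaussian Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying an $N\times d$ matrix $A$ by a dense $n\times N$ Gaussian matrix $G$ turns arbitrary data into a Gaussian random design, but the product is expensive. For $n\ge d$, we construct a random matrix $S$, drawn without looking at the data, such that $SA$ is within total variation distance $\delta$ of $GA$ for every $A$. Computing $SA$ takes time $\tilde O(Nd+\sqrt n\,d^2+nd^{\omega-1})$, with polylogarithmic dependence on $1/\delta$. For $n=\tilde O(d)$ this is $\tilde O(Nd+d^{2.5})$. In this regime, earlier fast sketches needed an additive term $d^3$ to produce a sub-gaussian design, and $d^{4.5}/\delta$ to produce a Gaussian one. Applying $S$ to one vector takes $\tilde O(N+nd)$ operations, which we prove is optimal up to logarithmic factors. For sparse data, we give a second algorithm with running time $\tilde O(\mathrm{nnz}(A)+n^{2/3}d^2\delta^{-1/3}+nd^{\omega-1})$. The key technique is a limit theorem showing that a shallow circuit of small rotations can replace a uniformly random rotation, in total variation, when it is followed by a random projection.

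## 1 Introduction

Many estimators are best understood when the rows of the data matrix are independent Gaussian vectors. Sketching can enforce this model on any dataset. If $G\in\mathbb R^{n\times N}$ has independent standard Gaussian entries, then the rows of $GA$ are independent samples from $\mathcal N(0,A^\top A)$.

For example, consider minimizing $\mathcal L(x)=\|Ax-y\|^2$, with minimizer $x^*$. The solution $\hat x$ of the smaller problem $(GA,Gy)$ satisfies

$$
\frac{\mathcal L(\hat x)-\mathcal L(x^*)}{\mathcal L(x^*)}\ \sim\ \frac{\chi^2_d}{\chi^2_{n-d+1}},\tag{1}
$$

with independent numerator and denominator. The law of the error does not depend on the problem. However, forming $GA$ typically costs as much as solving the original problem.

Dereziński [9] named this effect *Algorithmic Gaussianization* and asked how much of it can be obtained cheaply. He showed that Leverage Score Sparsified (LESS) embeddings are close in total variation to *some sub-gaussian design*, and that they can be computed in time $O(\mathrm{nnz}(A)\log N+nd^2)$. Here $\mathrm{nnz}(A)$ counts the non-zero entries of $A$. He left open the complexity of producing samples with stronger concentration properties, the strongest being concentration of all Lipschitz functions.

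Two gaps separate that result from a fast substitute for $G$. First, a sub-gaussian design does not inherit exact laws such as (1). Second, the term $nd^2$ is at least cubic in $d$, and it exceeds the cost $nd^{\omega-1}$ of solving the sketched problem. Can one reach the Gaussian design itself, and can this be done below the cost $nd^2$?

We answer both questions affirmatively. Our main result (Theorem 1) is an oblivious sketch whose output is statistically indistinguishable from $GA$. It runs in nearly linear time on dense matrices with $N\ge d\sqrt n+nd^{\omega-2}$. We also give an input-sparsity version (Theorem 2) and lower bounds (Theorem 3).

## 2 Main result: Fast sketches with a Gaussian distribution

We work with exact real arithmetic, including square roots, and with unit-cost sampling of uniform angles, Gaussian variables and chi variables. We fix $\omega\in(2,5/2]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Every $\omega>9/4$ in this range is admissible [19]. The notation $\tilde O$ hides powers of $\log(Nn/\delta)$, and $d_{\rm tv}$ denotes total variation distance.

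**Theorem 1 (Main result).** *Let $N,n\ge d$ and $\delta\in(0,1/2)$. There is a distribution over $n\times N$ matrices $S$ such that*

$$
d_{\rm tv}(SA,\,GA)\le\delta\qquad\text{for every }A\in\mathbb R^{N\times d}.
$$

*Sampling $S$ in factored form and computing $SA$ takes time*

$$
\tilde O\big(Nd+\sqrt n\,d^2+nd^{\omega-1}\big).
$$

*Once sampled, $S$ can be applied to a vector in $\tilde O(N+nd)$ operations.*

Gaussian vectors have the concentration property over all Lipschitz functions. Theorem 1 therefore gives an upper bound for every function family in the open question of [9]. It needs no leverage scores or condition number bound, and it does not distort the covariance.

The next result takes advantage of sparsity. It uses leverage scores and has polynomial dependence on $1/\delta$.

**Theorem 2 (Input-sparsity time).** *Let $A\in\mathbb R^{N\times d}$ have rank $d$, let $n\ge d$, and let $\delta\in(0,1/2)$. A matrix $X$ with $d_{\rm tv}(X,GA)\le\delta$ can be sampled in time*

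$$
\tilde O\big(\mathrm{nnz}(A)+n^{2/3}d^2\delta^{-1/3}+nd^{\omega-1}\big).
$$

The following table compares these bounds with earlier ones, omitting logarithmic factors.

| Method | Target design | Time | For $n=d$, constant $\delta$ |
|---|---|---|---|
| CountGauss [14] | Gaussian | $\mathrm{nnz}(A)+n^{3/2}d^3/\delta$ | $\mathrm{nnz}(A)+d^{9/2}$ |
| LESS [9] | sub-gaussian | $\mathrm{nnz}(A)+nd^2$ | $\mathrm{nnz}(A)+d^3$ |
| Theorem 1 | Gaussian | $Nd+\sqrt n\,d^2+nd^{\omega-1}$ | $Nd+d^{5/2}$ |
| Theorem 2 | Gaussian | $\mathrm{nnz}(A)+n^{2/3}d^2\delta^{-1/3}+nd^{\omega-1}$ | $\mathrm{nnz}(A)+d^{8/3}$ |

For the lower bounds, we consider straight-line programs that use $+,-,\times$ and arbitrary real constants. Both the program and its constants may depend on $S$.

**Theorem 3 (Lower bound).** *Let $N,n\ge d$, and suppose that $d_{\rm tv}(SA,GA)\le1/2$ for every $A\in\mathbb R^{N\times d}$.*

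1. *If every realization of $x\mapsto Sx$ has a program of length $s$, then $s=\Omega(N+nd)$.*
2. *If every realization of $A\mapsto SA$ has a program of length $s$, then $s=\Omega(Nd)$. Moreover, $2s$ is at least the tensor rank of multiplying an $n\times d$ matrix by a $d\times d$ matrix.*

Thus the cost per vector in Theorem 1 is optimal up to logarithmic factors for all $N,n\ge d$. For the whole product, some matrix multiplication cost is unavoidable. We do not prove that the term $\sqrt n\,d^2$ is necessary.

## 3 Applications: Least squares and Lasso regression

Total variation distance cannot increase under post-processing. So every probability statement about an algorithm run on $GA$ also holds for our sketches, up to an additive $\delta$.

### 3.1 Sketched least squares

**Corollary 1.** *Suppose that $[A,y]$ has rank $d+1$, and let $n\ge d+1$. Within the time bound of Theorem 1, or of Theorem 2, one can compute from an $n$-row sketch an estimator $\hat x$ whose law is within total variation distance $\delta$ of the law of*

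$$
x^*+\sqrt{\mathcal L(x^*)}\,(A^\top A)^{-1/2}Z^\dagger\xi,
$$

*where $Z\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ are independent and standard Gaussian. In particular, (1) holds up to total variation distance $\delta$.*

**Proof.** Sketch $[A,y]$ and solve the sketched problem in time $O(nd^{\omega-1})$. For a Gaussian sketch, $GA$ and $G(y-Ax^*)$ are independent because $A^\top(y-Ax^*)=0$. This gives the displayed law. The relative excess loss is $\|Z^\dagger\xi\|^2$, which has the law in (1) by the classical formula for Hotelling's statistic. ∎

The least squares result of [9] estimates the mean loss within a factor $1+\tilde O(d^{-1/2})$, once $n$ exceeds $d$ by a sufficient factor. Corollary 1 instead identifies the distribution of the estimator, down to $n=d+1$.

### 3.2 Lasso and constrained least squares

The same argument applies to the minimizer of $\|S(Ax-y)\|^2$ over any constraint set, or with any penalty. It applies jointly to any family of such estimators, such as the entire Lasso path, with one error $\delta$. In particular, the Gaussian-width guarantees of [20] transfer with unchanged sketch sizes and constants. Sketches with at most $d$ rows are obtained by discarding rows.

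## 4 Key technical result: A limit theorem for shallow rotation circuits

Let $R_{n,m}$ denote a *uniform projection*, meaning the first $n$ rows of a Haar distributed $m\times m$ orthogonal matrix. We first imitate $R_{n,N}$ by repeatedly mixing the rows of $A$ and discarding half of them.

The construction has an integer parameter $p$, which will be of order $\log(Nn/\delta)$. It also uses large integer constants $C_0,C_1,C_2$, chosen in that order. Put $L=C_1p^3$.

**Definition 1 (Mixing circuit).** Let $4\le w\le m$ be powers of two.

- A *Kac matrix* is a product of $2mL$ independent rotations of $\mathbb R^m$, each by a uniform angle in a uniformly chosen coordinate plane.
- A *block rotation* is a block-diagonal matrix with $m/w$ independent Haar distributed blocks in $SO(w)$.
- A *mixing circuit of width $w$* is a product $Q=F_LD_LF_{L-1}\cdots D_1F_0$ of independent Kac matrices $F_l$ and block rotations $D_l$.

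A Haar block can be sampled in time $O(w^\omega)$ by orthonormalizing a Gaussian matrix with a fast Cholesky factorization and correcting the sign of the determinant. So sampling $Q$ and applying it to an $m\times d$ matrix costs

$$
\tilde O\big(m\,w^{\omega-2}(d+w)\big).\tag{2}
$$

Applying it to one vector costs $\tilde O(mw)$.

**Theorem 4 (Halving).** *Let $Q$ be a mixing circuit of width $w$ on $\mathbb R^m$, and let $P$ select the first $m/2$ coordinates. Suppose that*

$$
p\ge C_2\log m,\qquad n\ge C_0(d+p),\qquad m\ge C_2p^8n,\qquad w\ge C_2p^{10}\,\frac{nd^2}{m^2}.
$$

*Then, for every $A\in\mathbb R^{m\times d}$ and with $R_{n,m/2}$ independent of $Q$,*

$$
d_{\rm tv}\big(R_{n,m/2}PQA,\ R_{n,m}A\big)\le2^{-p/2}.
$$

The circuit has only $\tilde O(mw)$ continuous parameters. When $w$ is much smaller than $d$ and $A$ has rank $d$, the law of $QA$ is therefore singular with respect to that of a uniformly rotated $A$. The theorem says that the final projection hides this difference.

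The width has a simple interpretation. Rotating one retained row with one discarded row typically changes the normalized Gram matrix by $d/m$ in Frobenius norm. A sketch with $n$ rows resolves changes of size $1/\sqrt n$. The squared ratio of these scales is $nd^2/m^2$.

The next lemma makes the resolution $1/\sqrt n$ precise for derivatives of high order. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor. A function $\Phi$ on symmetric $d\times d$ matrices is *$(\Lambda,p)$-smooth* if it is $C^p$ and $\|\nabla^r\Phi\|_F\le\Lambda^r$ everywhere for $0\le r\le p$.

**Lemma 1 (Smoothing).** *Let $p\ge1$, $n\ge C_0(d+p)$ and $\nu\ge2pn$. Given a measurable $\varphi$ with $|\varphi|\le1$, define $\Phi$ by $\Phi(V^\top V)=\mathbb E\varphi(R_{n,\nu}V)$ for $V\in\mathbb R^{\nu\times d}$. Then $\Phi$ is $C^p$ on positive definite matrices, and*

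$$
\|\nabla^r\Phi(\Sigma)\|_F\le\big(Cp^2\sqrt n\,\|\Sigma^{-1}\|\big)^r,\qquad 1\le r\le p.
$$

*There is also a $(Cp\sqrt d,p)$-smooth function $\chi$ with values in $[0,1]$ that equals $1$ when $\|\Sigma-I\|\le1/4$ and $0$ when $\|\Sigma-I\|>1/2$. Consequently, both $\chi$ and $\Phi\chi$, extended by zero, are $(\Lambda,p)$-smooth for some $\Lambda=O(p^2\sqrt n)$.*

The bound is on the Euclidean norm of the whole derivative tensor. Converting from bounds on individual directional derivatives would lose powers of $d$.

**Proof sketch of Theorem 4.** Fix the Kac matrices, and view the Gram matrix of the retained rows as a function of the block rotations. We show that its first $p$ moments nearly match those under a Haar rotation. We also show that its derivative has small operator norm $\varepsilon$. Repeated integration by parts then bounds the error on a $(\Lambda,p)$-smooth function by roughly $(\varepsilon\Lambda)^p$. The assumptions make $\varepsilon\Lambda$ a small constant. The full proof is in Appendix C.

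When $m$ is within a polylogarithmic factor of $n$, we finish with blocks of size $\tilde O(d)$. The following lemma is proved in Appendix D.

**Lemma 2 (Last stage).** *Let $m\ge2n$ be powers of two, with $n\ge C_0(d+p)$ and $p\ge C_2\log m$. Let $k$ be the least power of two that is at least $C_0(d+p)$, and put $w=km/n$. Let $Q$ be a mixing circuit and $D$ an independent block rotation, both of width $w$. If $P'$ selects the first $k$ coordinates of each block, then $d_{\rm tv}(P'DQA,R_{n,m}A)\le2^{-p/2}$ for every $A\in\mathbb R^{m\times d}$.*

**Proof of Theorem 1.** Let $p$ be a sufficiently large multiple of $\log(Nn/\delta)$. Increase $n$ to a power of two that is at least $C_0(d+p)$; extra output rows are discarded at the end. Pad $A$ with zero rows so that $N\ge4n$ is a power of two. We still have $p\ge C_2\log N$, and the claimed costs change only by logarithmic factors.

*Uniform projections.* For powers of two $2n\le m\le N$, define an $n\times m$ matrix $\Pi_m$ recursively. If $m<C_2p^8n$, use Lemma 2. Otherwise, let $\Pi_m=\Pi_{m/2}PQ$, where $Q$ is an independent mixing circuit. Its width $w_m$ is the least power of two that is at least $\max\{4,C_2p^{10}nd^2/m^2\}$. Note that $w_m\le4d\le m$.

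Conditionally on $Q$, we may replace $\Pi_{m/2}$ by $R_{n,m/2}$ at the cost of its own error. Applying Theorem 4 and induction gives

$$
d_{\rm tv}(\Pi_NA,R_{n,N}A)\le2^{-p/2}\log_2N.
$$

By (2), the halving step in dimension $m$ costs

$$
\tilde O\big(md\,(1+nd^2/m^2)^{\omega-2}\big).
$$

For $m\ge d\sqrt n$, this is $\tilde O(Nd)$. For smaller $m$, it is $\tilde O(\sqrt n\,d^2)$ because $2\omega-4\le1$. The last stage has $m=\tilde O(n)$ and $w=\tilde O(d)$, so it costs $\tilde O(nd^{\omega-1})$. For one vector, the total cost is

$$
\tilde O\Big(nd+\sum_m\big(m+nd^2/m\big)\Big)=\tilde O(N+nd).
$$

*Gaussian singular values.* Let $B$ be the $2n\times2n$ lower bidiagonal matrix with independent diagonal entries $\chi_N,\dots,\chi_{N-2n+1}$ and subdiagonal entries $\chi_{2n-1},\dots,\chi_1$. Its singular values have the same law as those of a $2n\times N$ standard Gaussian matrix [22]. By left and right orthogonal invariance, $G$ has the law of $R_{n,2n}BR_{2n,N}$ with independent factors.

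Define $S$ by replacing both uniform projections with independent copies of the construction above. Replacing them one at a time gives total error at most $2\cdot2^{-p/2}\log_2N\le\delta$. ∎

**Remark 1.** The cost is smaller when $N<d\sqrt n$. Take $n=d$, $N=d^\mu$ with $1\le\mu\le3/2$, and $\delta\ge1/\mathrm{poly}(d)$. For $k\ge1$, a $w\times w$ matrix can be multiplied by a $w\times w^k$ matrix in time $w^{1+k+1/(4k)+o(1)}$ [25]. Using this for the blocks gives total time $d^{9/4+(\mu-1)^2+o(1)}$.

## 5 Background and related work

### 5.1 Notions of Gaussian behavior for sketches

A subspace embedding only preserves the lengths of vectors in the column span of $A$. Fast constructions include randomized Hadamard transforms [1] and CountSketch [7]. The sparse embedding parameters conjectured by Nelson and Nguyen were recently established in [13]. Closeness to a sub-gaussian design [9] is a distributional guarantee, and closeness to $GA$ fixes the distribution completely.

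The closest earlier result for this last notion is due to Kapralov, Potluru and Woodruff [14]. They apply CountSketch with $\tilde O(d^2\sqrt n/\delta)$ rows, followed by a dense Gaussian matrix. Their analysis already exploits the fact that errors in the intermediate Gram matrix cancel on average. Theorem 2 uses the same two-stage design with a uniform projection as the second stage. The fluctuations of CountSketch then become part of the desired Gaussian fluctuations, and $\tilde O(n+dn^{2/3}\delta^{-1/3})$ rows suffice. Giving each input row a number of non-zeros proportional to its leverage score is an idea also used in [6].

Computational indistinguishability is a different route to fast substitutes for random matrices [26]. Our guarantees are statistical and need no hardness assumption.

### 5.2 Related techniques

Kac's walk was proposed for dimension reduction in [1]. Its action on $d$ orthonormal vectors in $\mathbb R^N$ mixes in Wasserstein distance after $\tilde O(Nd)$ steps [21]. A complex parallel version mixes in total variation with a comparable number of rotations [4]. Applying that many rotations to $A$ costs $\tilde O(Nd^2)$. Our proof of Lemma 2 adapts the contraction arguments of [18, 21, 4] to large blocks. Theorem 4 operates before this kind of mixing occurs.

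That short Kac walks nearly match low-degree Haar moments follows from the spectral gap [15, 3]; see also [21]. The repeated integration by parts in Appendix C follows the cumulant expansion of Nourdin and Peccati [17]. It is also closely related to Fathi's construction of higher-order Stein kernels from matching moments and a Poincaré inequality [11]. The new ingredients are Lemma 1, the derivative bound for mixing circuits, and their combination into a total variation bound for a non-Gaussian target on the rotation group.

## 6 Conclusions and open questions

We showed that an oblivious sketch can reproduce the entire Gaussian design, to any inverse-polynomial accuracy, with an additive cost polynomially below $nd^2$. Its cost per vector is optimal up to logarithmic factors. At constant accuracy, a bound below $nd^2$ also holds in input-sparsity time. We have not optimized the logarithmic factors, which are large.

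**Open question.** Can a Gaussian sketch be sampled in time $\tilde O(\mathrm{nnz}(A)+nd^{\omega-1})$? Theorem 1 gives this bound for dense inputs with $N\ge d\sqrt n$. The general case remains unresolved here, even at constant accuracy.

## Appendix A. Notation and preliminaries for the proofs

**Notation.** Constants denoted by $C$, or hidden in $O(\cdot)$ and $\lesssim$, do not depend on $C_1$ or $C_2$. For a random matrix or linear map $X$, we write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For vectors and tensor fields, the norm inside the expectation is Euclidean. A *frame* is a matrix with orthonormal columns. Every $m\times d$ matrix with $m\ge d$ is a frame times a $d\times d$ matrix, so it suffices to prove Theorem 4 and Lemma 2 for frames.

**Gaussian matrices.** An $a\times b$ standard Gaussian matrix $\Gamma$ satisfies $\|\Gamma\|_{L^q}\lesssim\sqrt{a+b+q}$ for $q\ge1$. If $a\ge\max\{2b,4q,8\}$, then also

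$$
\|\Gamma^\dagger\|_{L^q}\lesssim a^{-1/2},\qquad \|\Gamma^\top\Gamma/a-I\|_{L^q}\lesssim\sqrt{(b+q)/a}.\tag{3}
$$

These bounds have absolute constants; see [27, Chapter 4] and [12, Proposition 10.4]. The matrix $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ is a uniformly random frame.

**Matrix concentration.** For independent positive semidefinite $k\times k$ matrices $W_i$, with $k\ge3$ and $q\ge2\log k$, the matrix Rosenthal inequality [5, Theorem A.1] gives

$$
\Big\|\sum_iW_i\Big\|_{L^q}\lesssim\Big\|\sum_i\mathbb EW_i\Big\|+q\,\Big\|\max_i\|W_i\|\Big\|_{L^q}.\tag{4}
$$

We also use the matrix Bernstein inequality [24, Theorem 1.6]. Let $X_i$ be independent centered $a\times b$ matrices with $\|X_i\|\le r$. Suppose that $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have norm at most $\sigma^2$. Then $\|\sum_iX_i\|\lesssim\sigma\sqrt q+rq$ with probability at least $1-(a+b)e^{-q}$.

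**The heat semigroup.** Equip $SO(w)$, for $w\ge4$, with the metric $\frac{w-2}{4}\|\cdot\|_F^2$. Its Ricci curvature is then $1$ [16]. On any product of such groups, with Haar measure and Laplacian $\Delta$, we have

$$
\mathrm{Cov}(f,g)=\int_0^\infty\mathbb E\langle\nabla e^{t\Delta}f,\nabla g\rangle\,dt,\qquad
|\nabla e^{t\Delta}f|^2\le\frac{e^{t\Delta}(f^2)}{e^{2t}-1}.\tag{5}
$$

The second statement is the reverse Poincaré inequality [2, Theorem 4.7.2]. Note that $\int_0^\infty(e^{2t}-1)^{-1/2}dt=\pi/2<2$.

**Kac matrices.** One step of Kac's walk is an average of orthogonal projections on $L^2(SO(m))$. Its spectral gap is $\frac{m+2}{2m(m-1)}\ge\frac1{2m}$ [15, 3]. The same bound holds in each finite-dimensional orthogonal representation, on the complement of the invariant vectors.

Apply this to tensor powers. Every monomial in the entries of a Kac matrix then has expectation within $e^{-L}$ of its Haar expectation. Call the sum of the absolute coefficients of a polynomial its *weight*. Since $L=C_1p^3$, whenever $p\ge\log m$ we obtain

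$$
|\mathbb E_{\rm Kac}\,g-\mathbb E_{\rm Haar}\,g|\le e^{-L/2}\quad\text{for every polynomial $g$ of weight }m^{O(p)}.\tag{6}
$$

**Lemma 3.** *Let $p\ge C_2\log m$, let $V$ be an $m\times d$ frame, and let $F$ be a Kac or Haar matrix. If $W$ consists of a fixed set of $w\ge C_0(d+p)$ rows of $FV$, then*

$$
\Pr\big\{\|\tfrac mwW^\top W-I\|>1/4\big\}\le2^{-p}.
$$

**Proof.** Put $X=\frac mwW^\top W-I$. In the Haar case, write $FV=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, and let $\Gamma_1$ consist of the selected rows of $\Gamma$. Then

$$
\|X\|\le m\|\Gamma^\dagger\|^2\big(\|\Gamma_1^\top\Gamma_1/w-I\|+\|\Gamma^\top\Gamma/m-I\|\big).
$$

By (3) and Cauchy–Schwarz, $\|X\|_{L^{2p}}\le1/8$ when $C_0$ is large. The polynomial $\operatorname{tr}X^{2p}$ has weight $m^{O(p)}$ in the entries of $F$. By (6), its mean is at most $(d+1)8^{-2p}$ in both cases. Markov's inequality gives the claim. ∎

## Appendix B. Smoothing: Proof of Lemma 1

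We factor the projection into $p$ independent projections and move one derivative onto each factor.

**Step 1: one projection.** Let $Y$ be the $k\times d$ corner of a Haar matrix in $O(\nu')$, where $k\ge d$ and $\nu'-k\ge C_0d$. By [10], its density on $\{\|Y\|<1\}$ is proportional to $e^{-\psi}$, where

$$
\psi(Y)=-a\log\det(I-Y^\top Y)=a\sum_{j\ge1}\frac{\operatorname{tr}(Y^\top Y)^j}{j},\qquad a=\frac{\nu'-k-d-1}{2}.
$$

Extended by zero, the density is $C^r$ for every $r<a$. So the integrations by parts below have no boundary terms.

The second derivative of $\operatorname{tr}(Y^\top Y)^j$ in a direction of unit Frobenius norm has $2j(2j-1)$ terms, each at most $\|Y\|^{2j-2}$. Summing the series gives

$$
\nabla^2\psi\preceq4a(1-\|Y\|^2)^{-2}I.
$$

Write $Y=\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma_1$ and $\Gamma_2$ are the first $k$ and the remaining rows of a $\nu'\times d$ Gaussian matrix $\Gamma$. Then $\|Y\|\le\|\Gamma_1\|\|\Gamma^\dagger\|$ and $(1-\|Y\|^2)^{-1}\le\|\Gamma\|^2\|\Gamma_2^\dagger\|^2$. By (3) and Hölder's inequality,

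$$
\mathbb E[\nabla\psi\otimes\nabla\psi]=\mathbb E\nabla^2\psi\preceq\frac{C\nu'^2}{\nu'-k}\,I.\tag{7}
$$

Define $\rho=Y^\top\nabla\psi(Y)-kI$. For $Z\in\mathbb R^{d\times d}$ and bounded measurable $f$, a change of variables gives

$$
\frac{d}{ds}\Big|_{s=0}\mathbb Ef(Ye^{sZ})=\mathbb E\big[f(Y)\langle\rho,Z\rangle\big].\tag{8}
$$

Integrating by parts along the vector fields $YZ$ and $YZ^2$, and using the same moment bounds, we get

$$
\mathbb E\langle\rho,Z\rangle^2=\mathbb E\,\nabla^2\psi[YZ,YZ]+k\operatorname{tr}Z^2\lesssim\frac{k\nu'}{\nu'-k}\|Z\|_F^2.\tag{9}
$$

**Step 2: a chain of projections.** The density of $R_{n,\nu}V$ is a $C^p$ function of the point and of $V^\top V\succ0$, with locally bounded support. Hence $\Phi$ is $C^p$.

Set $\nu_0=\nu$ and $\nu_i=(p+1-i)n$ for $1\le i\le p$. Define $\Phi_i(V^\top V)=\mathbb E\varphi(R_{n,\nu_i}V)$ for $V\in\mathbb R^{\nu_i\times d}$. For any matrix $M$ with $d$ columns, put $f_i(M)=\Phi_i(M^\top M)$.

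Let $Y_i$ be independent $\nu_i\times d$ corners of Haar matrices in $O(\nu_{i-1})$, and let $J_i=(Y_i^\top Y_i)^{1/2}$. A product of independent uniform projections is uniform. So, for square $M$,

$$
f_{i-1}(M)=\mathbb Ef_i(Y_iM)=\mathbb Ef_i(J_iM).
$$

By (9), the matrices $\rho_i$ associated with $Y_i$ satisfy $\mathbb E\langle\rho_i,Z\rangle^2\le\Lambda_0^2\|Z\|_F^2$, where $\Lambda_0=Cp\sqrt n$.

Put $K_0=I$ and $K_i=J_iK_{i-1}$, and let $\kappa_i$ be the condition number of $K_i$. The matrix $K_i^\top K_i$ has the law of the Gram matrix of a $\nu_i\times d$ corner of a Haar matrix in $O(\nu)$. The Gaussian representation and (3) therefore give $\|\kappa_i\|_{L^{2p}}\le C$.

Define $\tilde\rho_i$ by $\langle\tilde\rho_i,Z\rangle=\langle\rho_i,K_{i-1}ZK_{i-1}^{-1}\rangle$. We claim that, for $k\le p$,

$$
\frac{d^k}{ds^k}f_0(e^{sZ}M)=\mathbb E\Big[f_k(K_ke^{sZ}M)\prod_{i\le k}\langle\tilde\rho_i,Z\rangle\Big].\tag{10}
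$$

To pass from $k$ to $k+1$, condition on $Y_1,\dots,Y_k$, and write

$$
K_ke^{(s+\tau)Z}M=e^{\tau K_kZK_k^{-1}}K_ke^{sZ}M.
$$

Then express $f_k$ as an average of $f_{k+1}$ and apply (8) to $Y_{k+1}$. The resulting derivative is at most $\Lambda_0\kappa_k\|Z\|_F$ in absolute value, uniformly in $s$. Together with the moment bounds that follow, this justifies differentiating under the expectation.

Conditionally on $Y_1,\dots,Y_{i-1}$, the vector $\hat\rho_i=\tilde\rho_i/\kappa_{i-1}$ has second moment matrix at most $\Lambda_0^2I$. Integrating out $Y_k,\dots,Y_1$ in turn gives

$$
\mathbb E\langle T,\hat\rho_1\otimes\cdots\otimes\hat\rho_k\rangle^2\le\Lambda_0^{2k}\|T\|_F^2
$$

for every fixed tensor $T$. Also, $\|\prod_{i\le k}\kappa_i\|_{L^2}\le C^k$ by Hölder's inequality.

Let $h(Z)=f_0(e^ZM)$ with $M$ invertible. By (10), $\nabla^kh(0)$ is the symmetrization of $\mathbb E[f_k(K_kM)\,\tilde\rho_1\otimes\cdots\otimes\tilde\rho_k]$. Since $|f_k|\le1$, Cauchy–Schwarz yields

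$$
\|\nabla^kh(0)\|_F\le\Lambda_1^k,\qquad\Lambda_1=Cp\sqrt n\ge\sqrt d.
$$

**Step 3: additive derivatives.** Take $M=\Sigma^{1/2}$. For small symmetric $X$,

$$
\Phi(\Sigma+MXM)=h\big(\tfrac12\log(I+X)\big).
$$

The linear map $X_1\otimes\cdots\otimes X_j\mapsto X_1\cdots X_j$ has norm $d^{(j-1)/2}$. Compose the Taylor expansions of $h$ and the logarithm. The term of degree $r$ is a sum over compositions $r=j_1+\dots+j_k$. It therefore equals $\langle T_r,X^{\otimes r}\rangle$ for a tensor satisfying

$$
\|T_r\|_F\le\sum_{k=1}^r\binom{r-1}{k-1}\Lambda_1^kd^{(r-k)/2}\le(2\Lambda_1)^r.
$$

Thus $\|\nabla^r\Phi(\Sigma)\|_F\le r!\,(2\Lambda_1\|\Sigma^{-1}\|)^r$. Since $r!\le p^r$, the first claim follows.

**Step 4: the cutoff.** Now let $Y_1,\dots,Y_p$ be independent $d\times d$ corners of Haar matrices in $O((C_0+1)d)$. Define

$$
\chi(\Sigma)=\Pr\Big\{\Big\|\Sigma-I+\frac1{8p}\sum_{j=1}^p\frac{Y_j+Y_j^\top}{2}\Big\|\le\frac38\Big\}.
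$$

The added noise has norm at most $1/8$, so $\chi$ takes the required values. Shifting $\Sigma$ by $X$ is equivalent to shifting any one $Y_j$ by $8pX$. Move one derivative onto each of $Y_1,\dots,Y_r$. Independence and (7) give $\|\nabla^r\chi\|_F\le(Cp\sqrt d)^r$. The statement about $\Phi\chi$ follows from the Leibniz rule. ∎

## Appendix C. Limit theorem for rotation circuits: Proof of Theorem 4

Assume the hypotheses of Theorem 4, and fix an $m\times d$ frame $U$. For $O\in SO(m)$, define

$$
\Sigma(O)=2(POU)^\top(POU).
$$

Write $\mathbb E_D$ for expectation over the block rotations with the Kac matrices fixed. Write $\nabla_D\Sigma$ for the derivative of $\Sigma(Q)$ with respect to all the blocks, in the metric of Appendix A.

### C.1 Matching moments

**Lemma 4.** *For $1\le t\le2p$,*

$$
\mathbb E\big\|\mathbb E_DQ^{\otimes t}-\mathbb E_{\rm Haar}O^{\otimes t}\big\|_F^2\le m^te^{-L/(16p)}.
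$$

**Proof.** Let $\pi(O)=O^{\otimes t}$, and let $\mathcal H$ be the orthogonal complement of the $SO(m)$-invariant vectors. The operator $T=\mathbb E\pi(D_1)$ is an orthogonal projection.

Let $T_i$ be the average of $\pi$ over rotations in the coordinate plane $(2i-1,2i)$. These $m/2$ projections commute. They satisfy $T\preceq\prod_iT_i$, because the plane rotations belong to the block group. Diagonalize the plane rotations over $\mathbb C$. Each resulting basis tensor involves at most $t$ planes, so

$$
I-T\succeq I-\prod_iT_i\succeq\frac1t\sum_i(I-T_i).
$$

After conjugation by a Haar matrix, all coordinate planes have the same distribution. The Kac gap therefore gives $\mathbb E_{\rm Haar}\,\pi(O)^\top(I-T_i)\pi(O)\succeq\frac1{2m}I$ on $\mathcal H$. Hence, for unit $v\in\mathcal H$,

$$
\mathbb E_{\rm Haar}\|T\pi(O)v\|^2\le1-\frac1{4t}.
$$

By (6), the corresponding bound for a Kac matrix is $1-\frac1{8t}$.

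We have $\mathbb E_D\pi(Q)=\pi(F_L)T\pi(F_{L-1})\cdots T\pi(F_0)$. Apply the last bound $L$ times and sum over an orthonormal basis of $\mathcal H$. The Haar average vanishes on $\mathcal H$, and both operators in the statement are the identity on $\mathcal H^\perp$. ∎

### C.2 The derivative of the Gram matrix

**Lemma 5.** *With expectation over all factors of $Q$,*

$$
\|\nabla_D\Sigma\|_{L^{2p}}^2\lesssim L\Big(\frac pm+\frac{p^3d^2}{m^2w}\Big).
$$

**Proof.** First replace all the $F_l$ by Haar matrices. Fix a layer $l$, and put

$$
V=D_lF_{l-1}\cdots F_0U,\qquad Q'=F_L\cdots D_{l+1}F_l,\qquad K=Q'^\top P^\top PQ'.
$$

Perturb $D_l$ to $e^{s\xi}D_l$, where $\xi$ is skew-symmetric and block-diagonal. The derivative of $\Sigma$ is $2(KV)^\top\xi V$ plus its transpose.

The frame $V$ and the projection $K$ are independent and uniformly distributed. So the joint law of $(V,KV)$ is invariant under a common rotation on the left. We may therefore write $V=HM_1$ and $KV=HM_2$, where $H$ is a uniform $m\times2d$ frame and $\|M_1\|,\|M_2\|\le1$.

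Write $H=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, and let $\gamma_i^\top$ be the rows of $\Gamma$. Then

$$
\|(KV)^\top\xi V\|_F\le\|\Gamma^\dagger\|^2\Big\|\sum_{i,j}\xi_{ij}\gamma_i\gamma_j^\top\Big\|_F.
$$

The diagonal of $\xi$ is zero. So the squared operator norm of the derivative for layer $l$ is at most

$$
\frac Cw\|\Gamma^\dagger\|^4\,\|W\|,\qquad W=\sum_b\ \sum_{i\ne j\in I_b}\gamma_i\gamma_i^\top\otimes\gamma_j\gamma_j^\top,\tag{11}
$$

where the $I_b$ are the blocks of coordinates.

To decouple $i$ and $j$, let $J$ be a uniformly random subset of $\{1,\dots,m\}$. Then $W=4\,\mathbb E_J\sum_bW_b$, where

$$
W_b=\Big(\sum_{i\in I_b\cap J}\gamma_i\gamma_i^\top\Big)\otimes\Big(\sum_{j\in I_b\setminus J}\gamma_j\gamma_j^\top\Big).
$$

For fixed $J$, these matrices are independent and positive semidefinite. They satisfy $\mathbb EW_b\preceq w^2I$ and $\|W_b\|\le\|\Gamma_{I_b}\|^4$. Inequality (4) and Minkowski's inequality give

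$$
\|W\|_{L^{2p}}\lesssim mw+p(w+d+p)^2\lesssim p\,mw+p^3d^2.
$$

By (3) and Cauchy–Schwarz, the bound in (11) has $L^p$ norm $O(p/m+p^3d^2/(m^2w))$. The squared norm of the full derivative is at most the sum of the squared norms for the $L$ layers. This proves the lemma for Haar matrices $F_l$.

To return to Kac matrices, consider $g=\operatorname{tr}(\nabla_D\Sigma\,\nabla_D\Sigma^\top)^p$. It satisfies

$$
\|\nabla_D\Sigma\|^{2p}\le g\le d^2\|\nabla_D\Sigma\|^{2p}.
$$

With all other factors fixed, $g$ is a polynomial in any one $F_l$ of weight $(mL)^{O(p)}=m^{O(p)}$, since $L\le m$. Replace the $F_l$ one at a time using (6). This changes $\mathbb Eg$ by at most $(L+1)e^{-L/2}\le m^{-p}$. Taking $p$-th roots completes the proof, because $d^{2/p}=O(1)$. ∎

### C.3 From polynomials to smooth functions

We use the standard orthonormal coordinates on symmetric matrices, and $x^\alpha$ denotes a monomial in these coordinates.

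**Lemma 6.** *Let $\Sigma$ be a smooth function on a product of rotation groups as in Appendix A, with $0\preceq\Sigma\preceq2I_d$. Let $A_1,A_2$ be smooth tensor-valued functions with Euclidean norm at most $b$. Define*

$$
\lambda(\Phi)=\mathbb E\big[\langle A_1,\nabla\Phi(\Sigma)\rangle+\langle A_2,\nabla^2\Phi(\Sigma)\rangle\big].
$$

*Put $\varepsilon=\|\nabla\Sigma\|_{L^{2p}}$ and $\eta=\max_{|\alpha|<p}|\lambda(x^\alpha)|$. If $p\ge3$, $\Lambda\ge1$ and $\Phi$ is $(\Lambda,p)$-smooth, then*

$$
|\lambda(\Phi)|\le b\Lambda(2\varepsilon\Lambda)^{p-1}+b\Lambda^2(2\varepsilon\Lambda)^{p-2}+(2d^2\Lambda)^p\,4^{p^2}\eta.
$$

**Proof.** For a smooth tensor-valued function $T$ of order $r<p$, define one of order $r+1$ by

$$
(\mathcal RT)_{i_1\dots i_rj}=\int_0^\infty\langle\nabla e^{t\Delta}T_{i_1\dots i_r},\nabla\Sigma_j\rangle\,dt.
$$

The covariance identity in (5) gives

$$
\mathbb E\langle T,\nabla^r\Phi(\Sigma)\rangle=\langle\mathbb ET,\mathbb E\nabla^r\Phi(\Sigma)\rangle+\mathbb E\langle\mathcal RT,\nabla^{r+1}\Phi(\Sigma)\rangle.
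$$

Summing the inequality in (5) over the entries of $T$ gives the pointwise bound

$$
\|\mathcal RT\|_F\le\|\nabla\Sigma\|\int_0^\infty\Big(\frac{e^{t\Delta}\|T\|_F^2}{e^{2t}-1}\Big)^{1/2}dt.
$$

The semigroup is a contraction on $L^{q/2}$ for $q\ge2$. By Hölder's inequality, $\|\mathcal RT\|_{L^{q'}}\le2\varepsilon\|T\|_{L^q}$ whenever $1/q'=1/q+1/(2p)$. Starting at $q=\infty$, we can use this bound $p$ times while keeping the exponent at least $2$.

Iterate the identity until the derivatives have order $p$. We obtain constants $c_\alpha$, independent of $\Phi$, such that

$$
\lambda(\Phi)=\sum_{1\le|\alpha|<p}c_\alpha\,\mathbb E\partial^\alpha\Phi(\Sigma)+\mathbb E\langle\mathcal R^{p-1}A_1+\mathcal R^{p-2}A_2,\nabla^p\Phi(\Sigma)\rangle.\tag{12}
$$

The last term accounts for the first two terms of the claimed bound.

It remains to bound $c_\alpha$. On polynomials of degree less than $p$, consider the operator

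$$
\mathcal N\Psi(x)=\mathbb E\Psi(x+\Sigma)-\Psi(x).
$$

It lowers the degree. It multiplies the weight by at most $4^p$, since every coordinate of $\Sigma$ has absolute value at most $3$. Therefore

$$
\Psi=\sum_{j<p}(-\mathcal N)^j\,\frac{x^\alpha}{\alpha!}
$$

has weight at most $4^{p^2}$ and satisfies $\mathbb E\Psi(x+\Sigma)=x^\alpha/\alpha!$. Differentiating at $x=0$ shows that $\mathbb E\partial^\beta\Psi(\Sigma)$ equals $1$ for $\beta=\alpha$ and $0$ otherwise.

Applying (12) to $\Psi$ now gives $|c_\alpha|=|\lambda(\Psi)|\le4^{p^2}\eta$. There are at most $(2d^2)^p$ indices $\alpha$, and $|\partial^\alpha\Phi|\le\Lambda^p$. ∎

### C.4 Completing the proof

Fix a measurable $\varphi$ with $|\varphi|\le1$. Apply Lemma 1 with $\nu=m/2$, rescaling the argument of $\varphi$ so that

$$
\Phi(\Sigma(O))=\mathbb E\varphi(R_{n,m/2}POU).
$$

Set $f(O)=(\Phi\chi)(\Sigma(O))$ and $u(O)=\mathbb Ef(QO)$. By Lemma 3, inserting $\chi$ changes the expectation by at most $2^{-p}$, both for the mixing circuit and for a Haar matrix. Also, $\mathbb E_{\rm Haar}u=\mathbb E_{\rm Haar}f$. Hence

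$$
\big|\mathbb E\varphi(R_{n,m/2}PQU)-\mathbb E\varphi(R_{n,m}U)\big|\le|u(I)-\mathbb E_{\rm Haar}u|+2\cdot2^{-p}.\tag{13}
$$

We show that $u$ is nearly constant by bounding its Laplacian on $SO(m)$. The Laplacian commutes with left and right translations, so $\Delta u(O)=\mathbb E(\Delta f)(QO)$. Right multiplication by $O$ just replaces $U$ by $OU$. It is thus enough to bound $\mathbb E\Delta f(Q)$ uniformly over frames $U$.

By the chain rule,

$$
\Delta(\Psi\circ\Sigma)=\langle A_1,\nabla\Psi(\Sigma)\rangle+\langle A_2,\nabla^2\Psi(\Sigma)\rangle,
$$

where $A_1,A_2$ are smooth functions on $SO(m)$ of norm $m^{O(1)}$ that do not depend on $\Psi$. Fix the Kac matrices, and apply Lemma 6 on the product of the block groups to

$$
\lambda(\Psi)=\mathbb E_D\big[\Delta(\Psi\circ\Sigma)(Q)\big].
$$

The quantities $\varepsilon$ and $\eta$ in that lemma now depend on the Kac matrices.

If $\Psi$ is a monomial of degree $r<p$, then $\Delta(\Psi\circ\Sigma)$ is a homogeneous polynomial of degree $2r$ and weight $m^{O(p)}$. Its Haar mean is zero, because it is a Laplacian. Lemma 4 gives $\mathbb E\eta\le m^{O(p)}e^{-L/(32p)}$. For large $C_1$, the last term in Lemma 6 therefore has expectation at most

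$$
e^{O(p^2)}e^{-C_1p^2/32}\le2^{-p}.
$$

Lemma 5 and $\Lambda^2\lesssim p^4n$ give

$$
\Lambda^2\big(\mathbb E\varepsilon^{2p}\big)^{1/p}\lesssim C_1\Big(\frac{p^8n}{m}+\frac{p^{10}nd^2}{m^2w}\Big)\le\frac{2C_1}{C_2}.
$$

Choose $C_2$ so large that the left side is at most $1/16$. By Jensen's inequality, the first two terms in Lemma 6 then have expectation at most $m^{O(1)}2^{-p}$. We conclude that $\|\Delta u\|_\infty\le m^{O(1)}2^{-p}$.

Finally, $u-\mathbb E_{\rm Haar}u=-\int_0^\infty e^{t\Delta}\Delta u\,dt$. So (5) gives $\|\nabla u\|_\infty\le2\|\Delta u\|_\infty$. The diameter of $SO(m)$ is $m^{O(1)}$. The right side of (13) is therefore at most $m^{O(1)}2^{-p}\le2^{-p/2}$. ∎

## Appendix D. Last stage: Proof of Lemma 2

We work on the manifold of $m\times d$ frames with the Frobenius metric. It is connected and has diameter $m^{O(1)}$. For a frame $V$, let $V_b$ be its $b$-th block of $w$ rows, and put $\Sigma_b=\frac mwV_b^\top V_b$.

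**Reduction to a Lipschitz function.** Fix $|\varphi|\le1$, and let $g(V)=\mathbb E\varphi(P'DV)$. Each block of $P'D$ is a uniform projection $R_{k,w}$ with $w\ge2k$. So $g$ depends only on the matrices $\Sigma_b$. Lemma 1, applied with one derivative to each block, shows that

$$
\tilde g(V)=g(V)\prod_b\chi(\Sigma_b)
$$

is $C^1$ with gradient of norm $m^{O(1)}$. By Lemma 3, $g(V)=\tilde g(V)$ with probability at least $1-m2^{-p}$, both when $V=QU$ for a fixed frame $U$ and when $V$ is uniform. For uniform $V$, the matrix $P'DV$ has the law of $R_{n,m}U$.

**Contraction.** Define $\mathcal Kf(V)=\mathbb Ef(DFV)$, where $F$ is a Kac matrix independent of $D$. We claim that

$$
\|\nabla\mathcal Kf\|_\infty\le\sqrt{0.9}\,\|\nabla f\|_\infty.\tag{14}
$$

Let $Z$ be a unit tangent vector at $V$, and write $V'=FV$ and $Z'=FZ$. The function $\mathbb E_Df(D\,\cdot)$ is invariant under block rotations. Its derivative at $V'$ thus vanishes in the direction $\xi V'$ for every skew-symmetric block-diagonal $\xi$. It suffices to choose $\xi$, depending on $F$, so that $\mathbb E\|Z'-\xi V'\|_F^2\le0.9$.

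Put $\Xi=Z'V'^\top-V'Z'^\top$, and let $\Xi_0$ be its block-diagonal part. Since $V^\top Z$ is skew-symmetric,

$$
\|\Xi\|_F^2=2+2\|V^\top Z\|_F^2\in[2,4].
$$

If $\|V'_b\|^2\le2w/m$ for all $b$, take $\xi=\frac m{4w}\Xi_0$. Otherwise take $\xi=0$. We have $\langle Z',\xi V'\rangle=\frac12\langle\xi,\Xi\rangle$, so in the first case

$$
\|Z'-\xi V'\|_F^2\le1-\frac m{4w}\|\Xi_0\|_F^2+\frac{2w}{m}\|\xi\|_F^2=1-\frac m{8w}\|\Xi_0\|_F^2.
$$

For Haar $F$, all off-diagonal entries of $\Xi$ have the same second moment. Hence

$$
\mathbb E_{\rm Haar}\|\Xi_0\|_F^2=\frac{w-1}{m-1}\|\Xi\|_F^2\ge\frac wm.
$$

By (6) and Lemma 3, for a Kac matrix we get

$$
\mathbb E\|Z'-\xi V'\|_F^2\le\tfrac78+me^{-L/2}+m^22^{-p}\le0.9.
$$

This proves (14).

**Conclusion.** Averaging over $F_L$ does not increase the Lipschitz constant. So $U\mapsto\mathbb E\tilde g(QU)$ has oscillation at most $m^{O(1)}0.9^{L/2}$. Its average over uniform $U$ equals the average of $\tilde g$. The total error is at most $m^{O(1)}0.9^{L/2}+2m2^{-p}\le2^{-p/2}$. ∎

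## Appendix E. Input-sparsity time: Proof of Theorem 2

### E.1 The algorithm

Discard the zero rows of $A$. Choose $p$ and enlarge $n$ as in the proof of Theorem 1. Let $m$ be the least power of two such that

$$
m\ge C_2p^5\big(n+dn^{2/3}\delta^{-1/3}\big),
$$

and put $\ell=d/m$. The algorithm has four steps.

1. Compute upper bounds $\tau_i$ on the leverage scores $a_i^\top(A^\top A)^{-1}a_i$, with $\sum_i\tau_i=O(d)$. This takes time $\tilde O(\mathrm{nnz}(A)+d^\omega)$ and succeeds with probability at least $1-\delta/4$ [8]. Return zero if the bound on the sum fails.
2. Replace each row $a_i$ by $k_i=\max\{1,\lceil\tau_i/\ell\rceil\}$ copies of $a_i/\sqrt{k_i}$. The resulting matrix $A'$ has the same Gram matrix as $A$, and its leverage scores are at most $\ell$. It has $N'\le N+O(m)$ rows and at most $\mathrm{nnz}(A)+O(md)$ non-zero entries.
3. Draw an $m\times N'$ matrix $S_0$ with independent columns $r_is_i$. Here $s_i$ is uniform on $\{\pm e_1,\dots,\pm e_m\}$, and $r_i\sim\chi_m/\sqrt m$ is independent of $s_i$.
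4. Return $\sqrt m\,\Pi_mS_0A'$, where $\Pi_m$ is the $n\times m$ matrix constructed in the proof of Theorem 1.

The cost is $\tilde O(\mathrm{nnz}(A)+md+\sqrt n\,d^2+nd^{\omega-1})$, as claimed.

Condition on the success of step 1, and let $U$ be a frame for the column span of $A'$. Its rows satisfy $\|u_i\|^2\le\ell$. Replacing $\Pi_m$ by $R_{n,m}$ costs at most $\delta/4$ in total variation. It remains to show that $\sqrt m\,R_{n,m}S_0U$ is within $\delta/2$ of a standard Gaussian matrix.

### E.2 Comparison for smooth functions

If each $s_i$ were uniform on the unit sphere, then $S_0$ would have independent $\mathcal N(0,1/m)$ entries. We compare the two laws by a Lindeberg interpolation.

Except with probability $2^{-p}$, all $r_i$ are at most $2$. Condition on such values, and put $v_i=r_iu_i$. Then $\|v_i\|^2\le4\ell$ and $\sum_iv_iv_i^\top\preceq4I$.

For $t\in[0,1]$, let each $s_i$ independently be spherical with probability $t$ and a signed coordinate vector otherwise. Put

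$$
V=\sum_is_iv_i^\top,\qquad V_i=V-s_iv_i^\top,\qquad\Sigma=V^\top V.
$$

Let $\Psi$ be $(\Lambda,p)$-smooth with $\Lambda=O(p^2\sqrt n)$, and let $h(t)=\mathbb E\Psi(\Sigma)$.

Replacing $s_i$ by another unit vector $s$ adds $v_iy_i^\top+y_iv_i^\top$ to $\Sigma$, where $y_i=V_i^\top(s-s_i)$. Let $\mathbb D$ denote expectation over a spherical $s$ minus expectation over a signed coordinate vector $s$. Then

$$
h'(t)=\mathbb E\sum_i\mathbb D\,\Psi\big(\Sigma+v_iy_i^\top+y_iv_i^\top\big).\tag{15}
$$

**A high-probability event.** Put $\zeta=Cp^2\sqrt\ell$. With probability at least $1-2^{-p}$, the following hold for all $i$:

$$
\|V_i\|\lesssim p,\qquad\max_j\|V_i^\top e_j\|\le\zeta,\qquad\|V_i^\top s_i\|\le\zeta.\tag{16}
$$

The first bound follows from matrix Bernstein, with variance at most $4$ and summands of norm at most $2$. The second follows from the same inequality for a single row, with variance at most $4\ell$ and summands of norm at most $2\sqrt\ell$.

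The third bound follows from the second when $s_i$ is a coordinate vector. When $s_i$ is spherical, its projection onto the column span of the independent matrix $V_i$ has $L^{2p}$ norm $O(\sqrt{(d+p)/m})=O(\sqrt{p\ell})$. Markov's inequality and a union bound establish (16).

Failure of (16) contributes at most $2N'2^{-p}$ to (15). From now on, fix an outcome satisfying (16).

**Moments of one replacement.** Let $z=V_i^\top s$. Under both laws of $s$, the vector $z$ is symmetric, has covariance $V_i^\top V_i/m$, and satisfies $\|z\|_{L^{2p}}\le\zeta$. In particular, the first three moments agree. The covariance has Frobenius norm at most $\sigma=Cp^2\sqrt d/m$.

Let $z'$ be an independent copy of $z$. Then $\mathbb E\langle z,z'\rangle^2\le\sigma^2$, and for $4\le j\le p$,

$$
\|\mathbb Ez^{\otimes j}\|_F^2=\mathbb E\langle z,z'\rangle^j\le3\sigma^2\zeta^{2j-4}.
$$

For coordinate vectors, this follows from $\|z\|\le\zeta$. For the sphere, it follows from Cauchy–Schwarz and the bound $\mathbb E\langle z,z'\rangle^4\le9\sigma^4$, which is obtained by applying the spherical fourth moment formula twice.

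Expand $y_i=z-V_i^\top s_i$. The tensors $T_{i,r}=\mathbb D\,y_i^{\otimes r}$ vanish for $r\le3$, and otherwise satisfy

$$
\|T_{i,r}\|_F\le3\cdot2^r\sigma\zeta^{r-2}.
$$

**Summing the replacements.** Expand every term of (15) about the same point $\Sigma$, and sum over $i$ before taking norms. We have

$$
\Big\|\sum_iv_i^{\otimes r}\otimes T_{i,r}\Big\|_F^2
\le\max_i\|T_{i,r}\|_F^2\sum_{i,j}|\langle v_i,v_j\rangle|^r
\le16d\,(4\ell)^{r-2}\max_i\|T_{i,r}\|_F^2.
$$

Put $\theta=8\Lambda\zeta\sqrt\ell\lesssim p^4d\sqrt n/m$. The choice of $m$ ensures that $\theta\le1/2$. The Taylor terms of order at most three vanish. Those of order $4\le r<p$ contribute $O(\Lambda^2\sigma\sqrt d\,\theta^{r-2})$ in total over $i$. The remainders of order $p$ contribute at most $2N'\theta^p$. Therefore

$$
|h(1)-h(0)|\lesssim\Lambda^2\sigma\sqrt d\,\theta^2+N'2^{-p}\lesssim\frac{p^{14}n^2d^3}{m^3}+N'2^{-p}.
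$$

Remove the conditioning on the $r_i$, and let $\Sigma_0,\Sigma_1$ be the Gram matrices at $t=0,1$. Our choices of $m$ and $p$ give

$$
|\mathbb E\Psi(\Sigma_0)-\mathbb E\Psi(\Sigma_1)|\le\delta/8.\tag{17}
$$

### E.3 Conclusion

Given $|\varphi|\le1$, apply Lemma 1 to $\Phi(V^\top V)=\mathbb E\varphi(\sqrt m\,R_{n,m}V)$. The matrix $\Sigma_1$ is a normalized Wishart matrix, so (3) gives $\mathbb E[1-\chi(\Sigma_1)]\le2^{-p}$.

Apply (17) to both $\chi$ and $\Phi\chi$, and use $|\Phi-\Phi\chi|\le1-\chi$. This yields

$$
|\mathbb E\Phi(\Sigma_0)-\mathbb E\Phi(\Sigma_1)|\le\delta/4+2\cdot2^{-p}\le\delta/2.
$$

At $t=1$, the matrix $\sqrt m\,R_{n,m}V$ is exactly standard Gaussian, which completes the proof. ∎

## Appendix F. Lower bound: Proof of Theorem 3

Apart from the values of their constants, there are finitely many programs of length at most $s$. Each uses at most $2s$ constants, which we collect in a vector $\theta$. For a fixed program, the values of $\theta$ for which it computes a map of the required form make up an algebraic set $\Theta$. On this set, the corresponding matrix $S(\theta)$ is polynomial in $\theta$. Let $S_1(\theta)$ denote its first $d$ columns.

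Apply the hypothesis to $A=[I_d;0]$. It shows that $S_1$ cannot be supported on a set of Lebesgue measure zero. So for some program, $S_1(\Theta)\subseteq\mathbb R^{n\times d}$ has positive measure. This forces $2s\ge nd$ in both parts of the theorem.

The hypothesis also implies that each column of $S$ is non-zero with probability at least $1/2$. Hence some realization has at least $N/2$ non-zero columns. Every input on which the result depends must be an operand or an output. In part 1 this gives $N/2\le2s+n\le4s$. In part 2 it gives $Nd/2\le2s+nd\le4s$.

For the tensor rank bound, take a program for which $S_1(\Theta)$ has positive measure. The set $\Theta$ is a finite union of smooth manifolds. By Sard's theorem, one of them contains a point $\theta_0$ at which the differential of $S_1$ is surjective. Choose a linear map $X\mapsto\theta(X)$ into the tangent space at $\theta_0$ such that this differential sends $\theta(X)$ to $X$.

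Run the program with constants $\theta_0+\theta(X)$ on the input $[Y;0]$, treating $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{d\times d}$ as variables. The part of the output that is linear in $X$ equals $XY$.

As in Strassen's truncation argument [23], each multiplication adds at most one new product of two linear forms to the span of the degree-two parts computed so far. Each such product contributes at most two products of a linear form in $X$ and a linear form in $Y$. Thus $(X,Y)\mapsto XY$ has tensor rank at most $2s$. ∎
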